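\documentclass[12pt]{article}
\usepackage{amssymb, amsmath, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Differentially private analysis of networks with covariates that the curator does not see}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Yan (2023) estimates the homophily parameter $\gamma$ of a generalized $\beta$-model from a private release that is built from the covariates. We determine how accurate a release can be if it is built from the network alone and the analyst supplies the covariates afterwards. We work under $(k,\epsilon)$-edge differential privacy with $\epsilon\le1$, and put $s=k/\epsilon$. The network has $n$ nodes, the dimension of $\gamma$ is fixed, and the parameters are bounded around a known baseline that gives degrees of order $D\ge\log n$. For bounded, nondegenerate edge covariates, the minimax rate is $\min\{1,s/D\}$. For identifiable covariates formed from a fixed number of node types, each held by a small fixed fraction of the nodes or more, the rate is
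\[
\min\Big\{\frac sD,\frac1{\sqrt D}\Big\}+\frac{s}{Dn^{\alpha}},
\]
truncated at one. Here $\alpha=1/2$ if relabelling the types can imitate a change in $\gamma$, and $\alpha=1$ otherwise. The rate therefore has a plateau on which stronger privacy costs nothing. The main lower bound is an information inequality that holds for every private release of a weak block model, even when the analyst knows the blocks. The releases attaining the plateau are not claimed to run in polynomial time.
\end{abstract}

\section{Introduction}

The links of a social network and the attributes of its members are often held by different parties. A platform records who writes to whom, while an employer or a survey team records department, income or health. Differential privacy [\cite{Dwork2006}] allows the holder of the links, called the curator, to publish information about them with a formal guarantee. But the curator may have no access to the attributes that an analyst will later want to study.

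Private inference in models with degree heterogeneity was studied by \cite{Karwa2016}, who used a noisy degree sequence in the $\beta$-model, and by \cite{Chang2024}, who used a jittered adjacency matrix. \cite{Mandal2026} obtained minimax bounds for the degree parameters. Covariates were brought in by \cite{Yan2023}, and by \cite{Luo2023} for directed graphs. Yan releases noisy versions of the degrees and of $\sum_{i<j}a_{ij}z_{ij}$, where $a_{ij}$ is an edge indicator and $z_{ij}$ is a covariate. Let $s=k/\epsilon$ be the strength of $(k,\epsilon)$-edge privacy. In dense networks with bounded parameters, Yan's error bound for the homophily parameter $\gamma$ is $O_p(s\log n/n)$ for $s=o(n/\log n)$, and the estimator keeps the non-private rate $1/n$ when $s$ grows slowly. This release requires the curator to know every $z_{ij}$. The method of \cite{Rutter2026} for connectedness indices also uses the attributes, in privatized form, to build its release.

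We ask how far that requirement can be removed. Call a release \emph{covariate-blind} if it is computed from the network alone. We find the minimax rate for $\gamma$ over all covariate-blind private releases and all estimators. Throughout, $\epsilon\le 1$, the dimension of $\gamma$ is fixed, and the parameters are bounded around a known baseline that gives degrees of order $D\ge\log n$.

Our contributions are the following. First, for bounded and nondegenerate edge covariates the rate is $\min\{1,s/D\}$. So Yan's consistency bound can be had without the covariates, and without its logarithm, but no blind release improves on it further over this class. Second, and this is the main result, we treat covariates formed from finitely many node types, each held by a fixed fraction of the nodes or more. These are the covariates in Yan's simulations and data analysis. For every identifiable design of this kind, the rate equals $s/D$ up to $s=\sqrt D$ and then stays at $D^{-1/2}$ over a polynomially long range of $s$. In a dense network with $s=\sqrt n$, blindness thus costs a factor of order $\sqrt n$, even for one binary attribute. Third, we show that the plateau ends in exactly one of two ways, decided by a finite linear-algebraic condition on the design. Uniformly consistent estimation is possible precisely when $s=o(D\sqrt n)$ in one case, and precisely when $s=o(Dn)$ in the other.

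The closest lower bounds that we know concern independent records whose variables are split between two parties [\cite{McGregor2010,Auddy2026}]. Our lower bound for general edge covariates is an adaptation of the viewpoint of \cite{McGregor2010}. That argument does not apply to node types, and its conclusion is false for them, because the curator can learn the types from the network. Below the scale $D^{-1/2}$ a block model is hard to tell from an Erd\H{o}s--R\'enyi graph [\cite{Mossel2015}]. This fact does not give our bound either, since our analyst knows the types and does beat $D^{-1/2}$ when $s$ is small. Work on private community detection [\cite{Seif2022,Chen2023}] asks that the release reveal the types, whereas our releases remain useful when they reveal almost nothing about any single type. Private releases for cut queries [\cite{Gupta2012,Blocki2012}] are covariate-blind, but they are designed for worst-case graphs. We know of no earlier minimax result for the problem studied here. Borrowed techniques are credited where they are used.

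Section \ref{sec:model} describes the model and the privacy requirement. Section \ref{sec:release} gives three releases and their estimators, and Section \ref{sec:rates} states the rates. Section \ref{sec:examples} applies them to the designs in \cite{Yan2023}. Section \ref{sec:summary} is a discussion, and the proofs are in Section \ref{sec:appendix}.

\section{Model and differential privacy}\label{sec:model}

\subsection{Generalized $\beta$-model}

Let $A=(a_{ij})$ be the adjacency matrix of an undirected graph on $[n]=\{1,\dots,n\}$ without loops, and let $d_i=\sum_ja_{ij}$. We write $e$ for a pair $i<j$, and $N=n(n-1)/2$. Fix a known baseline density $\rho$ and put
\[
\frac{\log n}{n}\le\rho\le\frac12,\qquad D=n\rho,\qquad \mu(v)=\frac{\rho e^v}{1-\rho+\rho e^v}.
\]
Given covariates $z_{ij}\in[-1,1]^p$, the edges are independent with
\begin{equation}\label{model}
\P(a_{ij}=1)=\mu(\pi_{ij}),\qquad \pi_{ij}=\beta_i+\beta_j+z_{ij}^\top\gamma,\qquad \|\beta\|_\infty\le M,\quad\|\gamma\|_\infty\le M,
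\end{equation}
where $p\ge1$ and $M>0$ are fixed. This is the logistic model of \cite{Graham2017} and \cite{Yan2023} with degree parameters $\beta_i+\frac12\log\{\rho/(1-\rho)\}$. The case $\rho=1/2$ is the setting of Yan's Corollary 1. On any bounded interval, $\mu$ and $\mu'$ are of exact order $\rho$, and $\mu''=O(\rho)$. We consider two classes of designs.

\emph{Edge covariates.} Fix $0<\kappa\le1/2$. The class $\mathcal Z$ consists of the arrays $z$ with
\begin{equation}\label{design}
\min_{h\in\R^n}\sum_{i<j}(z_{ij}^\top v-h_i-h_j)^2\ge\kappa N\|v\|_2^2\qquad\text{for all }v\in\R^p .
\end{equation}
This says that the covariates cannot be absorbed into the degree parameters.

\emph{Node types.} Fix $q\ge2$, a symmetric function $g:[q]^2\to[-1,1]^p$, and $0<\kappa\le1/(2q^2)$. The class $\mathcal X$ consists of the vectors $x\in[q]^n$ in which every type occurs at least $\kappa n$ times. The covariates are $z_{ij}=g(x_i,x_j)$. Define the $q\times q$ \emph{contrast matrix}
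\[
\Lambda_\gamma(a,b)=\gamma^\top\{g(a,a)+g(b,b)-2g(a,b)\}.
\]
It is symmetric with zero diagonal, and
\begin{equation}\label{contrast}
\pi_{ij}=\bar\beta_i+\bar\beta_j-\tfrac12\Lambda_\gamma(x_i,x_j),\qquad \bar\beta_i=\beta_i+\tfrac12\gamma^\top g(x_i,x_i).
\end{equation}
We always assume that the linear map $\gamma\mapsto\Lambda_\gamma$ is injective. Otherwise $\gamma$ is not identifiable.

The letters $c,C$ denote positive constants that depend only on $p,q,g,M,\kappa$ and may change from line to line. The symbols $O(\cdot)$ and $\asymp$ hide such constants, and $n$ is assumed to exceed such a constant. The quantities $\rho,k,\epsilon$ may depend on $n$.

\subsection{Differential privacy}

A mechanism $Q$ assigns to each graph $A$ the law $Q(\cdot|A)$ of an output $O$. Let $\delta(A,A')$ be the number of pairs on which two graphs differ.

\begin{definition}[Edge differential privacy]
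The mechanism $Q$ is $(k,\epsilon)$-private if $Q(B|A)\le e^\epsilon Q(B|A')$ for all events $B$ and all graphs with $\delta(A,A')\le k$.
\end{definition}

We follow \cite{Hay2009} in writing $\delta\le k$. \cite{Yan2023} writes $\delta=k$, and the release in that paper satisfies both versions. We assume $k\ge1$ and $0<\epsilon\le1$, so that
\[
s=k/\epsilon\ge1 .
\]
Every $(1,1/s)$-private mechanism is $(k,\epsilon)$-private.

\begin{definition}[Covariate-blind minimax risk]
Let
\[
\mathcal R_{\rm edge}=\inf_{Q,\widehat\gamma}\ \sup_{z\in\mathcal Z}\ \sup_{\beta,\gamma}\E\|\widehat\gamma(O,z)-\gamma\|_\infty,\qquad
\mathcal R_{g}=\inf_{Q,\widehat\gamma}\ \sup_{x\in\mathcal X}\ \sup_{\beta,\gamma}\E\|\widehat\gamma(O,x)-\gamma\|_\infty .
\]
Here $A$ follows \eqref{model} and $O\sim Q(\cdot|A)$. The infima are over all $(k,\epsilon)$-private mechanisms and all estimators.
\end{definition}

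The mechanism may depend on $n,\rho,g,M,\kappa$, but not on $z$ or $x$. There is no restriction on the size of its output or on its running time.

\section{Releasing network statistics and estimation}\label{sec:release}

\subsection{Releasing}

\paragraph{Release I.} Publish $\tilde a_e=a_e+\mathrm{Lap}(2s)$ for all pairs $e$ and $\tilde d_i=d_i+\mathrm{Lap}(4s)$ for all nodes $i$. The Laplace variables are independent and have the indicated scales. This release is $(1,1/s)$-private.

\medskip
The other two releases are for node types. A \emph{candidate} is a triple $\vartheta=(\beta,\gamma,x)$ with $x\in\mathcal X$ and $\|\beta\|_\infty,\|\gamma\|_\infty\le M$. Let $\pi^\vartheta$ be the $n\times n$ matrix given by \eqref{contrast}, diagonal included. With the cut norm $\|B\|_\square=\max_{I,J\subset[n]}|\sum_{i\in I,j\in J}B_{ij}|$, put
\[
\ell(\vartheta)=\frac{\|A-\mu(\pi^\vartheta)\|_\square}{nD},\qquad T=\frac{nD}{s}.
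\]

\paragraph{Release II.} Attach to node $i$ the feature $F_i(\vartheta)=(\gamma,\Lambda_\gamma(x_i,\cdot))\in\R^{p+q}$, and let $F=(F_1,\dots,F_n)$. Put $\psi(y)=\sqrt{1+y^2}$, and $\Psi(y)=\sum_j\psi(y_j)$ for a vector $y$. Publish $U=(U_1,\dots,U_n)\in\R^{n(p+q)}$ with density proportional to
\begin{equation}\label{releaseII}
G(u)=\max_\vartheta\exp\big\{-\tfrac14T\ell(\vartheta)-\Psi\big(\omega(u-F(\vartheta))\big)\big\},\qquad\omega=c_0D/s .
\end{equation}
The constant $c_0$ is fixed in Section \ref{sec:proofII}. When $s\gg D$ each $U_i$ is mostly noise, but the analyst knows which of them to average.

\paragraph{Release III.} The \emph{summary} of a candidate is $[\vartheta]=(\gamma,\nu)$, where $\nu$ lists the number of nodes of each type. Define
\[
\dist\big((\gamma,\nu),(\gamma',\nu')\big)=\min_{x,x'}\frac1{n^2}\sum_{i,j}|\Lambda_\gamma(x_i,x_j)-\Lambda_{\gamma'}(x'_i,x'_j)|,
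\]
where $x$ and $x'$ have counts $\nu$ and $\nu'$. The sum is invariant under simultaneous permutations of $x$ and $x'$. Hence $x$ may be fixed in the minimum, and $\dist$ is a pseudometric. Let $\mathcal N$ be a maximal set of summaries at mutual distances at least $1/T$; it is finite by compactness. Publish $\mathfrak m\in\mathcal N$ with probability proportional to
\[
\exp\{-\tfrac14T\,\mathrm{sc}(\mathfrak m)\},\qquad \mathrm{sc}(\mathfrak m)=\min_\vartheta\{\ell(\vartheta)+\dist(\mathfrak m,[\vartheta])\}.
\]

Releases II and III are exponential mechanisms [\cite{McSherry2007}], and the idea of sampling an unlabelled block model in this way is due to \cite{Borgs2015}. Changing one edge changes $T\ell(\vartheta)/4$ by at most $1/(2s)$. Both releases are therefore $(1,1/s)$-private.

\subsection{Estimation}

\paragraph{Estimator I.} Let $\bar\mu$ equal $\mu$ on $[-(p+2)M,(p+2)M]$, and continue it by its tangent lines outside this interval. Solve Yan's moment equations with this link, with the covariate statistic rebuilt by the analyst:
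\begin{equation}\label{moment}
\sum_{j\ne i}\bar\mu(\widehat\pi_{ij})=\tilde d_i\quad(i\in[n]),\qquad \sum_ez_e\bar\mu(\widehat\pi_e)=\tilde y:=\sum_ez_e\tilde a_e .
\end{equation}
Here $\widehat\pi_{ij}=\widehat\beta_i+\widehat\beta_j+z_{ij}^\top\widehat\gamma$. Under \eqref{design} the left sides form the gradient of a strongly convex function on $\R^{n+p}$, so there is always a unique solution.

\paragraph{Estimator II.} Let $\bar U_a$ be the average of $U_i$ over the nodes of type $a$. Choose $\check\gamma\in[-M,M]^p$ and a map $\check f:[q]\to[q]$ to minimize
\[
\max_a\big\|\bar U_a-(\check\gamma,\Lambda_{\check\gamma}(\check f(a),\cdot))\big\|_\infty .
\]
The map $\check f$ translates the analyst's types into the labels used by the curator. Let $\widehat\gamma$ be the least squares solution of $\Lambda_{\widehat\gamma}(a,b)=\Lambda_{\check\gamma}(\check f(a),\check f(b))$, $a,b\in[q]$.

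\paragraph{Estimator III.} With $\nu$ the true counts, choose $\widehat\gamma\in[-M,M]^p$ to minimize $\dist((\widehat\gamma,\nu),\mathfrak m)$.

\section{Asymptotic properties}\label{sec:rates}

\subsection{Minimax rate for edge covariates}

\begin{theorem}\label{thm:edge}
Under the assumptions of Section \ref{sec:model},
\[
\mathcal R_{\rm edge}\asymp\min\{1,s/D\}.
\]
For $s\le D$, this rate is attained by Release I and Estimator I.
\end{theorem}

\begin{remark}\label{rem:aware}
For comparison, suppose that the curator knows $z$ and uses Yan's release. The proof of the upper bound then shows that the solution of \eqref{moment}, with Yan's noisy statistics on the right sides, has risk $O(1/n)$ when $\rho=1/2$ and $s\le\sqrt n$.
\end{remark}

\subsection{Minimax rate for node types}

The network can tell the curator which nodes behave alike, but not what their types are called. Whether this matters depends on $g$.

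\begin{definition}\label{def:rigid}
A \emph{relabelling} is a set $R\subset[q]^2$ which, read as a directed graph, is a union of directed cycles that covers $[q]$. Loops count as cycles. The design $g$ is \emph{ambiguous} if there are a relabelling $R$ and vectors $\gamma\ne\gamma'$ in $\R^p$ with
\begin{equation}\label{ambiguous}
\Lambda_\gamma(a,b)=\Lambda_{\gamma'}(a',b')\qquad\text{for all }(a,a'),(b,b')\in R .
\end{equation}
Otherwise $g$ is \emph{rigid}.
\end{definition}

The graph of a permutation is a relabelling. Rigidity can be decided by solving finitely many linear systems.

\begin{theorem}\label{thm:node}
Under the assumptions of Section \ref{sec:model},
\[
\mathcal R_g\asymp\min\left\{1,\ \min\Big\{\frac sD,\frac1{\sqrt D}\Big\}+\frac s{Dn^\alpha}\right\},\qquad
\alpha=\begin{cases}1/2,&g\text{ ambiguous},\\ 1,&g\text{ rigid}.\end{cases}
\]
\end{theorem}

Thus the rate is $D^{-1/2}$ for all $s$ between $\sqrt D$ and $n^\alpha\sqrt D$. Release I is optimal before this range. From the start of the range until the rate reaches one, Release II is optimal for ambiguous designs and Release III for rigid ones. Table \ref{table} displays the dense case.

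\begin{corollary}
Under the assumptions of Section \ref{sec:model}, a covariate-blind release can give uniformly consistent estimation of $\gamma$ if and only if $s=o(D)$ for edge covariates, $s=o(D\sqrt n)$ for an ambiguous design, and $s=o(Dn)$ for a rigid design. When $\rho=1/2$, in all three cases it can give the rate $1/n$ if and only if $s=O(1)$.
\end{corollary}

\begin{table}[ht]\centering
\caption{Order of the covariate-blind minimax risk when $\rho=1/2$.}\label{table}
\vskip5pt
\begin{tabular}{lccc}
\hline
Range of $s$&Edge covariates&Ambiguous $g$&Rigid $g$\\
\hline
$1\le s\le n^{1/2}$&$s/n$&$s/n$&$s/n$\\
$n^{1/2}\le s\le n$&$s/n$&$n^{-1/2}$&$n^{-1/2}$\\
$n\le s\le n^{3/2}$&$1$&$s/n^{3/2}$&$n^{-1/2}$\\
$n^{3/2}\le s\le n^2$&$1$&$1$&$s/n^2$\\
\hline
\end{tabular}
\end{table}

The term $\min\{s/D,D^{-1/2}\}$ of the lower bound comes from the following inequality.

\begin{proposition}\label{prop:key}
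Let $K$ be a symmetric $q\times q$ matrix with entries in $[-1,1]$ and zero row sums. Under $\P_u$, let $x$ be uniform on $[q]^n$, and given $x$ let the edges be independent with probabilities $\rho(1+uK_{x_ix_j})$. Let $O\sim Q(\cdot|A)$, where $Q$ is $(1,2/s)$-private and $s\ge1$. If $\log n\le D\le n/2$ and $0\le\tau\le cD^{-1/2}$, then the total variation distance between the laws of $(x,O)$ under $\P_\tau$ and $\P_0$ is at most
\[
C\Big(\frac{\tau D}{s}+\tau^2D\Big).
\]
The constants depend only on $q$.
\end{proposition}

The pair $(x,A)$ distinguishes the two hypotheses as soon as $\tau\gg(nD)^{-1/2}$, for fixed $K\neq0$. The proposition says that no private channel acting on $A$ alone can carry this evidence to the analyst until $\tau$ reaches the order $\min\{s/D,D^{-1/2}\}$. To prove it, we differentiate the power of a test in $u$ and obtain one term for each pair of nodes. Privacy makes each term small. A variance bound for the posterior law of $x$ then shows that the $N$ terms add up like $\sqrt N$ of them.

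\begin{remark}
By Lemma \ref{lem:privacy}(b) below, changing the type or the degree parameter of one node changes the law of any of our releases by a factor of at most $\exp(CD/s)$. When $D\ll s\ll D\sqrt n$, Release II therefore reveals almost nothing about any one node, and yet it yields a consistent estimator for every $g$.
\end{remark}

\section{Examples}\label{sec:examples}

Suppose that a type is a list $a=(a_1,\dots,a_p)$ of categorical attributes, and that $g_l(a,b)$ equals $1$ if $a_l=b_l$ and $-1$ otherwise. Then $\Lambda_\gamma(a,b)=4\sum_l\gamma_l\one\{a_l\ne b_l\}$.

\paragraph{One attribute.} Let $p=1$, with any number $q\ge2$ of levels. Every relabelling contains arcs $(a,a')$ and $(b,b')$ with $a\ne b$ and $a'\ne b'$: take two loops, or two consecutive arcs of a longer cycle. Then \eqref{ambiguous} forces $\gamma=\gamma'$, so the design is rigid.

\paragraph{The designs in \cite{Yan2023}.} The simulations use two binary attributes. The Enron analysis uses department, gender and seniority, of which the last two are binary. Exchanging two attributes with the same number of levels permutes the types and exchanges two coordinates of $\gamma$. Both designs are therefore ambiguous.

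In a dense network, a blind release thus supports consistent estimation of a gender effect exactly when $s=o(n^2)$. Once seniority enters the model, with all combinations represented as in $\mathcal X$, the threshold drops to $s=o(n^{3/2})$. The obstacle is telling the analyst which effect belongs to which attribute.

\section{Summary and discussion}\label{sec:summary}

We have found, up to constants, the cost of keeping the covariates from the curator in the generalized $\beta$-model. In the dense case, Yan's consistency rate survives, and for node types it can be improved well beyond its original range. The non-private rate $1/n$ does not survive once $k/\epsilon$ diverges.

The results have several limits. They concern pure privacy with $\epsilon\le1$, a known baseline density and bounded degree heterogeneity. The condition $D\ge\log n$ is used for a spectral norm bound in Proposition \ref{prop:key}, and we do not know whether it can be dropped. Releases II and III optimize over all assignments of types, and we give no efficient implementation. Continuous node attributes lie between our two classes of designs, and their rates remain open.

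\section{Appendix}\label{sec:appendix}

\subsection{Preliminaries}

We use three published results.

\begin{enumerate}
\item[(F1)] [\cite{Hillar2012}] Let $V$ be a symmetric $n\times n$ matrix, $n\ge3$, with off-diagonal entries at least $m>0$ and $v_{ii}=\sum_{j\ne i}v_{ij}$. Then every absolute row sum of $V^{-1}$ is at most $(3n-4)/\{2m(n-1)(n-2)\}$.
\item[(F2)] [\cite{Lei2015}, Theorem 5.2] If $A$ is an Erd\H{o}s--R\'enyi graph $G(n,\rho)$ with $n\rho\ge\log n$, then $\|A-\E A\|_{\rm op}\le C\sqrt{n\rho}$ with probability at least $1-n^{-4}$, for an absolute constant $C$.
\item[(F3)] [\cite{Brascamp1976}] If $Y$ has density $e^{-V}$ on $\R^m$ with $\nabla^2V\succeq I$, then $\Var f(Y)\le\E\|\nabla f(Y)\|_2^2$ for smooth $f$ of finite variance.
\end{enumerate}

Write $\xi_e=(a_e-\rho)/(1-\rho)\in[-1,1]$, and let $A_{-e}$ be the graph with the entry $e$ hidden. The envelope in part (a) of the next lemma is the one used by \cite{Borgs2018}. Part (c) is a form of the observation of \cite{McGregor2010} that the input bits remain unpredictable given a private output.

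\begin{lemma}\label{lem:privacy}
(a) For every $(k,\epsilon)$-private $Q$ with $\epsilon\le 1$ there is a $(1,2/s)$-private $Q'$ such that $Q'(\cdot|A)\le 3Q(\cdot|A)$ for all $A$.

(b) Let $Q$ be $(1,2/s)$-private and let the edges be independent. Changing the edge probabilities by a total of $r$ in $\ell_1$ changes the density of $O$ by a factor of at most $\exp(7r/s)$.

(c) If $Q$ is $(1,2/s)$-private and $A\sim G(n,\rho)$, then
\[
|\E(\xi_e|A_{-e},O)|\le C\rho/s,\qquad \E(\xi_e^2|A_{-e},O)\le C\rho .
\]
\end{lemma}

\begin{proof}
(a) Let $f(o|A)$ be densities with respect to a common measure. Chaining the privacy inequality gives $f(o|A')\le \exp\{1+\delta(A,A')/s\}f(o|A)$ almost everywhere. Hence
\[
f^*(o|A)=\max_{A'}f(o|A')\exp\{-\delta(A,A')/s\}
\]
lies between $f(o|A)$ and $3f(o|A)$. One edge changes $f^*$, and so also its integral, by a factor of at most $e^{1/s}$. Normalizing $f^*$ gives $Q'$.

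(b) As a function of one edge probability $t$, the density of $O$ is $(1-t)f_0+tf_1$, where $|f_1-f_0|\le(e^{2/s}-1)\min\{f_0,f_1\}$. Its logarithmic derivative is at most $e^{2/s}-1\le7/s$ in absolute value.

(c) By Bayes' formula, $\P(a_e=1|A_{-e},O)/\rho$ lies in $[e^{-2/s},e^{2/s}]$. Both bounds follow.
\end{proof}

By (a), the risk of any estimator under $Q'$ is at most three times its risk under $Q$. In all lower bounds we may therefore assume that $Q$ is $(1,2/s)$-private. We use the following form of Le Cam's method.

\begin{lemma}\label{lem:lecam}
For $j=0,1$, let the design and $\beta$ be random and let $\gamma=\gamma^j$ be fixed. Suppose that in both cases the design and parameters belong to the class with probability at least $0.9$. Suppose also that the two joint laws of the design and $O$ are within total variation $1/2$. Then every estimator has maximal risk at least $\|\gamma^0-\gamma^1\|_\infty/20$.
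\end{lemma}

\begin{proof}
The test that picks the $\gamma^j$ nearer to $\widehat\gamma$ has error probabilities with sum at least $1/2$. So for some $j$, with probability at least $0.15$, the draw belongs to the class and $\|\widehat\gamma-\gamma^j\|_\infty\ge\|\gamma^0-\gamma^1\|_\infty/2$.
\end{proof}

The next lemma is a vector-valued version of the argument of \cite{Bauerschmidt2019}.

\begin{lemma}\label{lem:poincare}
Let $\sigma=(\sigma_1,\dots,\sigma_n)$, where each $\sigma_i$ is a standard basis vector of $\R^q$, have law proportional to $\exp(\frac12\sigma^\top J\sigma)$. Suppose that $J$ is symmetric and $\|J\|_{\rm op}\le1/8$. If $f:\R^{nq}\to\R$ is affine in each $\sigma_i$, then $\Var f(\sigma)\le2\E\|\nabla f(\sigma)\|_2^2$.
\end{lemma}

\begin{proof}
Since $\|\sigma\|_2^2=n$, we may add $\frac38I$ to $J$, after which its spectrum lies in $[1/4,1/2]$. Given $\sigma$, draw $Y\sim N(J\sigma,J)$. The joint density is proportional to $\exp(-\frac12y^\top J^{-1}y+y^\top\sigma)$. Given $Y$, the $\sigma_i$ are therefore independent, and $\Cov(\sigma|Y)\preceq I$. The negative log-density of $Y$ has Hessian $J^{-1}-\Cov(\sigma|Y)\succeq I$. The gradient of $\E(f|Y)$ is $\Cov(f,\sigma|Y)$, whose squared norm is at most $\Var(f|Y)$. By (F3), $\Var\,\E(f|Y)\le\E\Var(f|Y)$, so $\Var f\le2\E\Var(f|Y)$. Finally, the Efron--Stein inequality gives $\Var(f|Y)\le\E(\|\nabla f\|_2^2\,|Y)$.
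\end{proof}

\subsection{Proof of Theorem \ref{thm:edge}}

\paragraph{Upper bound.} For $s>D$ take $\widehat\gamma=0$. Let $s\le D$, and put $\Delta_e=\widehat\pi_e-\pi_e$, $u=\tilde d-\E\tilde d$ and $v=\tilde y-\E\tilde y$. Then $\E\|u\|_2^2\le Cn(D+s^2)$ and $\E\|v\|_2^2\le Cn^2s^2$.

By \eqref{design}, $\|\widehat\gamma-\gamma\|_2\le C\|\Delta\|_2/n$. Since $\sum_{i<j}(h_i+h_j)^2\ge(n-2)\|h\|_2^2$ for all $h$, it follows that $\|\widehat\beta-\beta\|_2\le C\|\Delta\|_2/\sqrt n$. From $\bar\mu'\ge c\rho$ and \eqref{moment},
\[
c\rho\|\Delta\|_2^2\le\sum_e\Delta_e\{\bar\mu(\widehat\pi_e)-\mu(\pi_e)\}=(\widehat\beta-\beta)^\top u+(\widehat\gamma-\gamma)^\top v .
\]
Hence $\rho\|\Delta\|_2\le C(\|u\|_2/\sqrt n+\|v\|_2/n)$, and so $\E\|\Delta\|_2^2\le C(D+s^2)/\rho^2$.

Let $w_e=\mu'(\pi_e)$. Choose $h_i\in\R^p$ so that $\tilde z_{ij}=z_{ij}-h_i-h_j$ satisfies $\sum_{j\ne i}w_{ij}\tilde z_{ij}=0$ for all $i$. By (F1), $\|h_i\|_\infty\le C$. By \eqref{design}, $H=\sum_ew_e\tilde z_e\tilde z_e^\top\succeq c\rho n^2I$. As $\bar\mu'$ is $C\rho$-Lipschitz, \eqref{moment} gives
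\[
v-\sum_ih_iu_i=\sum_e\tilde z_e\{\bar\mu(\widehat\pi_e)-\mu(\pi_e)\}=H(\widehat\gamma-\gamma)+O(\rho\|\Delta\|_2^2).
\]
The left side has mean zero and second moment $O(n^2s^2)$. Therefore
\[
\E\|\widehat\gamma-\gamma\|_\infty\le C\Big(\frac sD+\frac{D+s^2}{D^2}\Big)\le\frac{Cs}D .
\]
For Yan's release, the bounds on $u$ and $v$ still hold, and the second moment just used is $O(n^2\rho+ns^2)$. This proves Remark \ref{rem:aware}.

\paragraph{Lower bound.} Let all coordinates of all $z_e$ be independent uniform signs. Then $N^{-1}\sum_ez_ez_e^\top\to I$ in probability. The projection of each coordinate array on the $n$-dimensional space of arrays $(h_i+h_j)$ has expected squared norm $n$. So $z\in\mathcal Z$ with probability tending to one.

Under the null hypothesis let $\beta=0$ and $\gamma=0$. Under the alternative let $\P(a_e=1|z)=\rho(1+tz_{e1})$. For small $t$ this is model \eqref{model}, with $2\beta_i\pm\gamma_1=\mu^{-1}(\rho(1\pm t))$ and the other coordinates of $\gamma$ zero. Thus $\gamma_1\asymp t$. The likelihood ratio of $(z,A,O)$ is $\prod_e(1+tz_{e1}\xi_e)$. The $\chi^2$ divergence between the two laws of $(z,O)$ therefore satisfies
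\[
1+\chi^2=\E\prod_e(1+t^2\xi_e\xi'_e),
\]
where $A$ and $A'$ are conditionally independent copies given $O$, under the null hypothesis. Reveal the pairs $(a_e,a'_e)$ one at a time. Given $O$ and the past, $\xi_e$ and $\xi_e'$ are independent, and each has mean $O(\rho/s)$ by Lemma \ref{lem:privacy}(c). Hence $1+\chi^2\le\exp(Ct^2D^2/s^2)$. Take $t=c\min\{1,s/D\}$ and apply Lemma \ref{lem:lecam}. \qed

\subsection{Proof of Proposition \ref{prop:key}}

Write $K_e=K_{x_ix_j}$ for $e=(i,j)$, and let
\[
L_u(x,A)=\prod_e(1+u\xi_eK_e),\qquad Z_u(A)=q^{-n}\sum_xL_u(x,A).
\]
Then $L_u=d\P_u/d\P_0$. Under $\P_0$ we have $A\sim G(n,\rho)$, and $(A,O)$ is independent of $x$. Let $\langle\cdot\rangle$ denote the average over $x$ with weights proportional to $L_u(x,A)$, with $A$ and $O$ held fixed. Variances and covariances in this proof refer to that average. Let $\sigma_i\in\R^q$ be the basis vector indexed by $x_i$, and put
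\[
\bar\sigma_i=\sigma_i-q^{-1}\one,\qquad W=\sum_i\|\langle\bar\sigma_i\rangle\|_2^2 .
\]
Let $u_0=c_1D^{-1/2}\le 1/2$, where $c_1$ is small enough in terms of $q$. Throughout, $0\le u\le u_0$ and $\tau\le u_0/2$.

For a test $\phi(x,O)\in[0,1]$ we have $\E_u\phi=\E_0[Z_u\langle\phi\rangle]$. Differentiating gives
\begin{equation}\label{derivative}
\frac{d}{du}\E_u\phi=\E_0[Z_u'\langle\phi\rangle]+\sum_e\E_0[Z_u\xi_ew_e],\qquad w_e=\Cov\Big(\phi,\frac{K_e}{1+u\xi_eK_e}\Big).
\end{equation}

\paragraph{Step 1: second moments.} We show that
\begin{equation}\label{moments}
\E_0Z_u^2\le C,\qquad \int_0^\tau\E_0|Z_u'|\,du\le C\tau^2D,\qquad \E_0[Z_u^2W]\le C .
\end{equation}
The first bound is the usual second moment computation for block models, as in \cite{Mossel2015}. Let $y_i=(x_i,x_i')$ be independent and uniform on $[q]^2$. Put
\[
\zeta_{ij}=K_{x_ix_j}K_{x'_ix'_j},\qquad\lambda=\frac{u^2\rho}{1-\rho}\le\frac{2c_1^2}{n},\qquad\Pi_m=\prod_{i<j\le m}(1+\lambda\zeta_{ij}).
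\]
Then $|\zeta_{ij}|\le1$, and $\E(\zeta_{ij}|y_i)=0$ for $i\ne j$. Averaging over $A$ gives $\E_0[L_u(x,A)L_u(x',A)]=\Pi_n$ for fixed $x,x'$.

Let $S\in\R^{q^2}$ be the centered vector of counts of $y_1,\dots,y_m$. Since $K\otimes K$ has zero row sums,
\[
2\sum_{i<j\le m}\zeta_{ij}\le S^\top(K\otimes K)S+n\le q^2\|S\|_2^2+n .
\]
By Hoeffding's inequality, the coordinates of $S/\sqrt n$ are uniformly sub-Gaussian. For small $c_1$ we obtain $\E\Pi_m^2\le C$ for all $m\le n$. In particular $\E_0Z_u^2=\E\Pi_n\le C$.

Next, write $Z_u=\sum_ru^rY_r$, where $Y_r$ is multilinear and homogeneous of degree $r$ in the $\xi_e$. The $Y_r$ are orthogonal under $\P_0$, and $Y_1=0$ because $K$ has zero row sums. The first bound at $u_0$ gives $\E_0Y_r^2\le Cu_0^{-2r}$. The integral in \eqref{moments} is therefore at most $C\sum_{r\ge2}(\tau/u_0)^r\le C\tau^2D$.

For the third bound, let $r_m$ be the supremum of $|\E f(y_m)\Pi_m|$ over functions $f$ with mean zero and $|f|\le1$. The function $\one\{x_i=x_i'\}-1/q$ is of this kind, and it equals the inner product of $\bar\sigma_i$ with its copy for $x'$. By exchangeability, $\E_0[Z_u^2W]\le nr_n$. Put $X=\sum_{j<m}\zeta_{jm}$. As $\lambda n\le1/2$,
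\[
\Pi_m=\Pi_{m-1}\{1+\lambda X+O(\lambda^2X^2+\lambda^2n)\}.
\]
Multiply by $f(y_m)$ and take expectations. The first term vanishes. In the second term, $\E\{f(y_m)\zeta_{jm}|y_j\}$ has mean zero and is bounded by one, so this term is at most $\lambda nr_{m-1}$. Given $y_m$, the summands of $X$ are independent and centered, so $\E X^4\le Cn^2$. By the Cauchy--Schwarz inequality the remainder is $O(\lambda^2n)=O(1/n)$. Thus $r_m\le r_{m-1}/2+C/n$ with $r_1=0$. Hence $r_n\le C/n$, and \eqref{moments} is proved.

\paragraph{Step 2: the use of privacy.} Fix $e$. Define $Z_{u,e}$ and $\langle\cdot\rangle_e$ by deleting the factor for $e$ from $L_u$. Put $m_e=\langle K_e\rangle_e$ and $v_e=\langle\phi K_e\rangle_e-\langle\phi\rangle_em_e$. These quantities depend only on $(A_{-e},O)$. For every $f$,
\[
\langle f\rangle=\frac{\langle f(1+u\xi_eK_e)\rangle_e}{1+u\xi_em_e},
\]
and direct substitution gives
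\[
Z_u=Z_{u,e}(1+u\xi_em_e),\qquad w_e=\frac{v_e}{(1+u\xi_em_e)^2}.
\]
Hence $Z_u\xi_ew_e=Z_{u,e}v_e\,\xi_e/(1+u\xi_em_e)$. The last ratio differs from $\xi_e$ by at most $2u\xi_e^2$. By Lemma \ref{lem:privacy}(c), its conditional mean given $(A_{-e},O)$ is at most $C\rho(1/s+u)$ in absolute value. Also $Z_{u,e}|v_e|\le2Z_u|w_e|$. Therefore
\begin{equation}\label{cavity}
\Big|\sum_e\E_0[Z_u\xi_ew_e]\Big|\le C\rho\Big(\frac1s+u\Big)\E_0\Big[Z_u\sum_e|w_e|\Big].
\end{equation}

\paragraph{Step 3: the sum of the covariances is of order $n$.} Let $\mathcal G$ be the event in (F2). On $\mathcal G$, each row of $A-\E_0A$ has squared norm $O(D)$, so $\sum_j|\xi_{ij}|\le CD$ for all $i$.

For $a=0,1$, let $J^a$ be the $q\times q$ matrix obtained by applying $t\mapsto\log\{1+ut(a-\rho)/(1-\rho)\}$ to the entries of $K$. Then $L_u=\exp(\frac12\sigma^\top J\sigma)$ with
\[
J=(A-\E_0A)\otimes(J^1-J^0)+(\one\one^\top-I)\otimes\{\rho J^1+(1-\rho)J^0\}.
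\]
The entries of $J^1-J^0$ are $O(u)$. Those of $\rho J^1+(1-\rho)J^0$ are $O(\rho u^2)$, because the linear terms cancel. On $\mathcal G$ we get $\|J\|_{\rm op}\le C(u\sqrt D+u^2D)\le1/8$, so Lemma \ref{lem:poincare} applies to $\langle\cdot\rangle$.

Let $h_{ij}=h_{ji}$ be the sign of $w_{ij}$, which does not depend on $x$. Put $\Phi=\sum_eh_eK_e/(1+u\xi_eK_e)$. Then
\[
\sum_e|w_e|=\Cov(\phi,\Phi)\le(\Var\,\Phi)^{1/2}.
\]
We can write $\Phi=\sum_{i<j}\sigma_i^\top(h_{ij}K+E_{ij})\sigma_j$, where $E_{ij}$ is symmetric with entries at most $2u|\xi_{ij}|$ in absolute value. Since $K\sigma_j=K\bar\sigma_j$, on $\mathcal G$ we have
\[
\nabla_{\sigma_i}\Phi=K\sum_{j\ne i}h_{ij}\bar\sigma_j+O(uD).
\]
By Lemma \ref{lem:poincare}, each coordinate of $\sum_{j\ne i}h_{ij}\bar\sigma_j$ has variance at most $2n$. The squared norm of the mean of this vector is at most $nW$. Moreover $u^2D^2\le n$. A second use of Lemma \ref{lem:poincare} gives $\Var\,\Phi\le Cn^2(1+W)$ on $\mathcal G$. Off $\mathcal G$ we use $\sum_e|w_e|\le Cn^2$. By \eqref{moments}, (F2) and the Cauchy--Schwarz inequality,
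\[
\E_0\Big[Z_u\sum_e|w_e|\Big]\le Cn\{\E_0Z_u^2(1+W)\}^{1/2}+Cn^2\{\E_0Z_u^2\cdot\P_0(\mathcal G^c)\}^{1/2}\le Cn .
\]

Insert this bound in \eqref{cavity} and integrate \eqref{derivative} from $0$ to $\tau$. With \eqref{moments}, this yields $|\E_\tau\phi-\E_0\phi|\le C(\tau D/s+\tau^2D)$ for every test $\phi$. \qed

\subsection{Proof of the lower bound in Theorem \ref{thm:node}}

It suffices to prove the following three bounds.

\paragraph{The bound $\min\{s/D,D^{-1/2}\}$.} Let $g_1$ be the first coordinate of $g$. For small $t$, we solve
\[
\sum_{b=1}^q\rho^{-1}\mu\big(\theta_a+\theta_b+tg_1(a,b)\big)=q\qquad(a\in[q])
\]
for $\theta\in\R^q$. At $t=0$ the solution is $\theta=0$, where the Jacobian is $(1-\rho)(qI+\one\one^\top)$. The function $\mu(v)/\rho$ is smooth in $(\rho,v)$ on $[0,1/2]\times\R$. So the implicit function theorem gives a solution $\theta=O(t)$, uniformly in $\rho$.

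With $\beta_i=\theta_{x_i}$ and $\gamma=(t,0,\dots,0)^\top$, the edge probabilities are $\rho(1+\tau K_{x_ix_j})$, where $\tau=Ct$ and $K$ is as in Proposition \ref{prop:key}. The law $\P_0$ corresponds to $\beta=0$ and $\gamma=0$. A uniform $x$ lies in $\mathcal X$ with probability tending to one. Take $t=c\min\{s/D,D^{-1/2}\}$ and apply Proposition \ref{prop:key} and Lemma \ref{lem:lecam}.

\paragraph{The bound $\min\{1,s/(Dn)\}$.} Fix $x\in\mathcal X$ and $\beta=0$. Compare $\gamma=0$ with $\gamma=(t,0,\dots,0)^\top$. The edge probabilities differ by $O(tnD)$ in $\ell_1$. Take $t=c\min\{1,s/(Dn)\}$ and apply Lemmas \ref{lem:privacy}(b) and \ref{lem:lecam}.

\paragraph{The bound $\min\{1,s/(D\sqrt n)\}$ for ambiguous $g$.} Take $R,\gamma,\gamma'$ as in \eqref{ambiguous}. Choose at most $q$ simple cycles in $R$ that cover $[q]$. Give each arc a probability proportional to the number of chosen cycles that contain it. This distribution has equal marginals, and they give every type mass at least $q^{-2}\ge2\kappa$. Draw $y_i=(x_i,x_i')$ independently from it. Then $x$ and $x'$ have the same law, and they lie in $\mathcal X$ with probability tending to one.

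Generate the graph with
\[
\pi_{ij}=-\tfrac t2\Lambda_\gamma(x_i,x_j)=-\tfrac t2\Lambda_{\gamma'}(x'_i,x'_j).
\]
By \eqref{contrast}, this graph follows \eqref{model} with types $x$ and homophily parameter $t\gamma$. It also follows \eqref{model} with types $x'$ and homophily parameter $t\gamma'$. In both cases the degree parameters are $O(t)$.

By Lemma \ref{lem:privacy}(b), changing one $y_i$ changes the conditional density of $O$ by a factor of at most $e^r$, where $r=CtD/s$. Bounding relative entropy by the $\chi^2$ divergence and using independence, we get for the mutual information
\[
I(y;O)\le\sum_iI(y_i;O\,|\,y_{-i})\le n(e^r-1)^2 .
\]
Take $t=c\min\{1,s/(D\sqrt n)\}$. By Pinsker's inequality, the laws of $(x,O)$ and $(x',O)$ are each within total variation $1/4$ of the product of their marginals. The two products coincide, so Lemma \ref{lem:lecam} applies. \qed

\subsection{Comparison of two candidates}

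From now on $\vartheta=(\beta,\gamma,x)$ is the true triple. For another triple $\vartheta'=(\beta',\gamma',x')$ with $x'\in\mathcal X$, put
\[
\Delta=\pi^\vartheta-\pi^{\vartheta'},\qquad\eta(\vartheta')=\frac1{n^2}\sum_{i,j}|\Delta_{ij}| .
\]
The \emph{cell} $(a,a')$ is the set of nodes with $(x_i,x_i')=(a,a')$. The \emph{pattern} of $\vartheta'$ is the set $R\subset[q]^2$ of cells with at least $\kappa n/q^2$ nodes. Both projections of $R$ equal $[q]$. For each pattern, fix a map $f_R:[q]\to[q]$ whose graph lies in $R$. Finally, let $\ell_*=\ell(\vartheta)$.

\begin{lemma}\label{lem:cut}
We have $\E\ell_*\le CD^{-1/2}$. Every candidate satisfies $\eta(\vartheta')\le C\{\ell(\vartheta')+\ell_*\}$.
\end{lemma}

\begin{proof}
Bernstein's inequality and a union bound over the $4^n$ rectangles give $\E\|A-\mu(\pi^\vartheta)\|_\square\le C(\sqrt{n^3\rho}+n)$, where the diagonal contributes at most $n$. This is the first claim.

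Some product $I\times J$ of two cells carries a fraction at least $q^{-4}$ of $\sum_{i,j}|\Delta_{ij}|$. On it $\Delta_{ij}=u_i+v_j$, and we may assume that zero is a median of $v$. Let $m$ be the largest sum of $|\Delta_{ij}|$ over a rectangle on which $\Delta\ge0$ throughout or $\Delta\le0$ throughout. The rectangles $\{u\ge0\}\times\{v\ge0\}$ and $\{u<0\}\times\{v\le0\}$ show that $|J|\sum_I|u_i|\le4m$. In the same way, $|I|\sum_J|v_j+\bar u|\le4m$ for a median $\bar u$ of $u$. Also $|I||\bar u|\le2\sum_I|u_i|$. Hence $\sum_{I\times J}|\Delta_{ij}|\le16m$. Since $\mu'\ge c\rho$ on the relevant interval,
\[
\|\mu(\pi^\vartheta)-\mu(\pi^{\vartheta'})\|_\square\ge c\rho m\ge cnD\,\eta(\vartheta').
\]
The triangle inequality gives the second claim.
\end{proof}

\begin{lemma}\label{lem:geometry}
Let $\vartheta'$ have pattern $R$, and write $\eta=\eta(\vartheta')$. Without any bound on $\beta$ or $\beta'$, the following hold.

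(a) $|\Lambda_\gamma(a,b)-\Lambda_{\gamma'}(a',b')|\le C\eta$ for all $(a,a'),(b,b')\in R$.

(b) $n^{-1}\sum_i\|\Lambda_{\gamma'}(x_i',\cdot)-\Lambda_{\gamma'}(f_R(x_i),\cdot)\|_\infty\le C\eta$.

(c) $\dist([\vartheta],[\vartheta'])\le C\eta$.

(d) If $\vartheta''$ also has pattern $R$, then $\|\gamma'-\gamma''\|_\infty$ and $n^{-1}\|F(\vartheta')-F(\vartheta'')\|_1$ are at most $C\{\eta+\eta(\vartheta'')\}$.
\end{lemma}

\begin{proof}
(a) Let $I,J$ be the two cells, and let $\bar\Delta_{IJ}$ be the average of $\Delta$ over $I\times J$. By \eqref{contrast}, the difference in (a) equals $\bar\Delta_{II}+\bar\Delta_{JJ}-2\bar\Delta_{IJ}$. Each of these averages is at most $q^4\eta/\kappa^2$ in absolute value.

(b) Put $r_i=n^{-1}\sum_j|\Delta_{ij}|$. If $x_i=x_l$, then by \eqref{contrast} there is a number $h$ with
\[
2(\Delta_{ij}-\Delta_{lj})=\Lambda_{\gamma'}(x'_i,x'_j)-\Lambda_{\gamma'}(x'_l,x'_j)-h\qquad\text{for all }j.
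\]
Averaging over the nodes with $x_j'=b$ gives
\[
|\Lambda_{\gamma'}(x'_i,b)-\Lambda_{\gamma'}(x'_l,b)-h|\le2(r_i+r_l)/\kappa\qquad\text{for all }b.
\]
The differences of contrasts at $b=x_i'$ and at $b=x_l'$ are negatives of each other. So $|h|\le2(r_i+r_l)/\kappa$, and the two rows differ by at most $4(r_i+r_l)/\kappa$. Choose $l$ in the cell $(x_i,f_R(x_i))$ with $r_l\le q^2\eta/\kappa$, and average over $i$.

(c) By (b) and symmetry, replacing $x'$ by $f_R(x)$ in both arguments of $\Lambda_{\gamma'}(x'_i,x'_j)$ costs $O(\eta)$ on average. Then use (a).

(d) The second projection of $R$ is onto, so (a) bounds every entry of $\Lambda_{\gamma'}-\Lambda_{\gamma''}$. Injectivity of $\gamma\mapsto\Lambda_\gamma$ then bounds $\gamma'-\gamma''$. Applying (b) to both triples bounds the features.
\end{proof}

\subsection{Error bound for Release II}\label{sec:proofII}

The coordinates of $U$ are dependent. The next lemma, proved by Stein-type integration by parts, shows that their averages are nevertheless accurate.

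\begin{lemma}\label{lem:envelope}
Let $\mathcal K$ be a nonempty compact set of pairs $(t,v)\in\R\times\R^m$ with $\|v\|_1\le r$. Let $Y$ have density proportional to $e^{-V}$, where $V(y)=\min_{\mathcal K}\{t+\Psi(y-v)\}$. Then $\E|\sum_{j\in I}Y_j|\le C(\sqrt m+r)$ for every $I\subset[m]$.
\end{lemma}

\begin{proof}
Put $\chi=1+\psi$, so that $\chi'(y)-\chi(y)\psi'(y)=-y$. For real $y,v$,
\[
\chi(y)|\psi'(y-v)-\psi'(y)|\le C|v| .
\]
Indeed, for $|y|\le2|v|$ the left side is at most $(2+2|v|)\min\{2,|v|\}$. For $|y|>2|v|$ it is at most $\chi(y)\psi''(y/2)|v|$, and $\psi''=\psi^{-3}$.

The function $V$ is Lipschitz, and $V(y)-\|y\|_1$ is bounded. Wherever $V$ is differentiable, its gradient equals $\nabla\Psi(y-v)$ for any minimizing pair $(t,v)$. Thus $\varepsilon_j(y)=\partial_jV(y)-\psi'(y_j)$ satisfies $\sum_j\chi(y_j)|\varepsilon_j(y)|\le Cr$ almost everywhere.

Integration by parts gives $\sum_j\E Y_j\partial_jV(Y)=m$. Since $|y|\le\chi(y)\le y\psi'(y)+2$, we get $\sum_j\E\chi(Y_j)\le3m+Cr$. Now let $S=\sum_{j\in I}Y_j$. Integration by parts also gives $\E\,\partial_j\{\chi(Y_j)S\}=\E\,\chi(Y_j)S\,\partial_jV(Y)$. Summing over $j\in I$,
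\[
\E S^2=\sum_{j\in I}\E\chi(Y_j)-\E\Big[S\sum_{j\in I}\chi(Y_j)\varepsilon_j(Y)\Big]\le3m+Cr+Cr(\E S^2)^{1/2}.
\]
Solving this quadratic inequality proves the lemma.
\end{proof}

\begin{proposition}\label{prop:II}
For every $g$ as in Section \ref{sec:model}, Estimator II has risk at most $C\{D^{-1/2}+s/(D\sqrt n)\}$.
\end{proposition}

\begin{proof}
Condition on $A$. Split the candidates by pattern into at most $2^{q^2}$ compact sets. Let $\vartheta_R$ minimize $\ell$ among the candidates with pattern $R$, and put $\ell_R=\ell(\vartheta_R)$. By Lemmas \ref{lem:cut} and \ref{lem:geometry}(d), there is a constant $C_1$ such that every candidate $\vartheta'$ with pattern $R$ satisfies $\|F(\vartheta')-F(\vartheta_R)\|_1\le C_1n\{\ell(\vartheta')+\ell_*\}$. Set $c_0=1/(8C_1)$. Then
\begin{equation}\label{shift}
\omega\|F(\vartheta')-F(\vartheta_R)\|_1\le\tfrac18T\{\ell(\vartheta')+\ell_*\}.
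\end{equation}

Let $G_R$ be the maximum in \eqref{releaseII} restricted to pattern $R$. Let $\E_R$ denote expectation under the density proportional to $G_R$, and put $w_R=\int G_R/\int G\le1$. As $G\le\sum_RG_R$,
\begin{equation}\label{split}
\E(\|\widehat\gamma-\gamma\|_\infty\,|A)\le\sum_Rw_R\,\E_R\|\widehat\gamma-\gamma\|_\infty .
\end{equation}
The function $\Psi$ is $1$-Lipschitz for the $\ell_1$ norm. By \eqref{shift},
\[
G_R(u)\le\exp\big\{-\tfrac18T(\ell_R-\ell_*)-\Psi\big(\omega(u-F(\vartheta_R))\big)\big\}.
\]
On the other hand, $G$ is at least the term of the true triple. Integrating both bounds gives $w_R\le\exp\{-T(\ell_R-3\ell_*)/8\}$. Together with $w_R\le1$, this implies
\begin{equation}\label{weights}
w_R\ell_R\le3\ell_*+8/T .
\end{equation}

Fix $R$. If $\vartheta'$ attains $G_R(u)$, then comparison with $\vartheta_R$ and \eqref{shift} give $\ell(\vartheta')\le2\ell_R+\ell_*$. We may restrict the maximum to such candidates. Under $\E_R$, Lemma \ref{lem:envelope} then applies to $Y=\omega(U-F(\vartheta_R))$, with $m=n(p+q)$ and $r=2C_1\omega n(\ell_R+\ell_*)$. Let $\gamma'$ be the homophily parameter of $\vartheta_R$, let $f=f_R$, and put
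\[
B=\max_a\|\bar U_a-(\gamma',\Lambda_{\gamma'}(f(a),\cdot))\|_\infty .
\]
Every type has at least $\kappa n$ nodes. So Lemmas \ref{lem:envelope}, \ref{lem:geometry}(b) and \ref{lem:cut} give
\[
\E_RB\le C\{\ell_R+\ell_*+1/(\omega\sqrt n)\}.
\]

By the definition of $(\check\gamma,\check f)$, we have $\|\check\gamma-\gamma'\|_\infty\le2B$ and $\|\Lambda_{\check\gamma}(\check f(a),\cdot)-\Lambda_{\gamma'}(f(a),\cdot)\|_\infty\le2B$ for all $a$. Since contrast matrices are symmetric, consecutive terms of the list
\[
\Lambda_{\check\gamma}(\check f(a),\check f(b)),\quad\Lambda_{\gamma'}(f(a),\check f(b)),\quad\Lambda_{\check\gamma}(f(a),\check f(b)),\quad\Lambda_{\gamma'}(f(a),f(b))
\]
differ by $O(B)$. By Lemmas \ref{lem:geometry}(a) and \ref{lem:cut}, the last term is $\Lambda_\gamma(a,b)+O(\ell_R+\ell_*)$. Injectivity gives $\|\widehat\gamma-\gamma\|_\infty\le C(B+\ell_R+\ell_*)$. By \eqref{split} and \eqref{weights},
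\[
\E(\|\widehat\gamma-\gamma\|_\infty\,|A)\le C\Big(\ell_*+\frac1T+\frac{s}{D\sqrt n}\Big).
\]
Finally, take expectations and use Lemma \ref{lem:cut}.
\end{proof}

\subsection{Error bound for Release III}

We first note how Lemma \ref{lem:geometry} applies to summaries. Given a summary $(\gamma',\nu')$, choose $x'$ that attains its distance to $[\vartheta]$, with the true $x$ fixed. Choose the degree parameters of both triples so that $\bar\beta=0$ in \eqref{contrast}. Then $\eta$ is half that distance. So Lemma \ref{lem:geometry} holds with the distance in place of $\eta$.

\begin{lemma}\label{lem:packing}
For $j\ge1$, at most $Cj^{p+q^2}$ points of $\mathcal N$ lie within distance $j/T$ of $[\vartheta]$.
\end{lemma}

\begin{proof}
Let $h=c/T$ with $c$ small. For each such point $(\gamma',\nu')$, choose $x'$ as above, and let $\varpi_{ab}$ be the fraction of nodes in the cell $(a,b)$. Record the pattern $R$ and the vector $\bar\gamma$ obtained by rounding $\gamma'$ to the grid of mesh $h$. Put
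\[
\delta_{ab}=\|\Lambda_{\bar\gamma}(b,\cdot)-\Lambda_{\bar\gamma}(f_R(a),\cdot)\|_\infty ,
\]
and record also the $q^2$ numbers $\varpi_{ab}\delta_{ab}$, rounded to the same grid. By Lemma \ref{lem:geometry}(d), there are $O(j^p)$ values of $\bar\gamma$ for each $R$. By Lemma \ref{lem:geometry}(b), each $\varpi_{ab}\delta_{ab}$ is $O(j/T)$. So there are $O(j^{p+q^2})$ records.

Suppose that two points, with assignments $x',x''$ and fractions $\varpi',\varpi''$, have the same record. Permute $x''$ within each true type $a$ so that, for every $b$, the two assignments both equal $b$ on $n\min\{\varpi'_{ab},\varpi''_{ab}\}$ nodes of that type. On the remaining nodes, compare both rows with the row of $f_R(a)$. This gives
\[
\frac1n\sum_i\|\Lambda_{\bar\gamma}(x'_i,\cdot)-\Lambda_{\bar\gamma}(x''_i,\cdot)\|_\infty\le\sum_{a,b}|\varpi'_{ab}-\varpi''_{ab}|\delta_{ab}\le q^2h .
\]
The two points are then at distance at most $Ch<1/T$. As they belong to $\mathcal N$, they coincide.
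\end{proof}

\begin{proposition}\label{prop:III}
If $g$ is rigid, Estimator III has risk at most $C\{D^{-1/2}+s/(Dn)\}$.
\end{proposition}

\begin{proof}
Condition on $A$, and write $X(\mathfrak m)=T\dist(\mathfrak m,[\vartheta])$. By Lemmas \ref{lem:cut} and \ref{lem:geometry}(c), there is a constant $c_2$ with $T\,\mathrm{sc}(\mathfrak m)\ge c_2X(\mathfrak m)-T\ell_*$. By maximality, some point of $\mathcal N$ has $T\,\mathrm{sc}\le T\ell_*+1$. So a point with $X(\mathfrak m)\ge4T\ell_*/c_2$ is published with probability at most $\exp\{1/4-c_2X(\mathfrak m)/8\}$. Sum over the shells $j-1\le X<j$ with Lemma \ref{lem:packing}. This gives $\E(X|A)\le C(T\ell_*+1)$. By Lemma \ref{lem:cut},
\[
\E\,\dist(\mathfrak m,[\vartheta])\le C\{D^{-1/2}+s/(Dn)\}.
\]

By the definition of $\widehat\gamma$, the distance $r=\dist((\widehat\gamma,\nu),(\gamma,\nu))$ is at most $2\,\dist(\mathfrak m,[\vartheta])$. It remains to show that $\|\widehat\gamma-\gamma\|_\infty\le Cr$.

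Let $x'$ attain the distance $r$. It has the same counts as $x$, so the cell fractions form a circulation on the complete directed graph on $[q]$ with loops. Repeatedly subtract a weighted simple cycle so as to empty one arc. This writes the circulation as a sum of at most $q^2$ weighted cycles. The flow through each vertex is at least $\kappa$, so each vertex lies on a cycle of weight at least $\kappa/q^2$. The pattern therefore contains a relabelling $R_0$.

By rigidity, the kernel of the linear map
\[
(\gamma,\gamma')\mapsto\big(\Lambda_\gamma(a,b)-\Lambda_{\gamma'}(a',b')\big)_{(a,a'),(b,b')\in R_0}
\]
is contained in $\{\gamma=\gamma'\}$. Hence $\|\gamma-\gamma'\|_\infty$ is at most a constant times the norm of the image. The constant is uniform, because there are finitely many relabellings. At $(\gamma,\widehat\gamma)$ the image is $O(r)$ by Lemma \ref{lem:geometry}(a).
\end{proof}

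\subsection{Proof of the upper bound in Theorem \ref{thm:node}}

We check that every $x\in\mathcal X$ satisfies \eqref{design}, with a smaller constant in place of $\kappa$. For a unit vector $v$, injectivity gives types $a\ne b$ with $|\Lambda_v(a,b)|\ge c$. For any $h\in\R^n$, let $m_{aa}$, $m_{bb}$ and $m_{ab}$ be the averages of $z_{ij}^\top v-h_i-h_j$ over the pairs within type $a$, within type $b$, and between the two types. Then $m_{aa}+m_{bb}-2m_{ab}=\Lambda_v(a,b)$. So one of the three averages, each taken over at least $cn^2$ pairs, is bounded away from zero. This gives \eqref{design}.

By Theorem \ref{thm:edge}, $\mathcal R_g\le C\min\{1,s/D\}$. By Propositions \ref{prop:II} and \ref{prop:III}, $\mathcal R_g\le C\{D^{-1/2}+s/(Dn^\alpha)\}$. Taking the smaller of the two bounds completes the proof. \qed

\end{document}
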